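# Sharp parameter conditions for a relaxed inertial subgradient extragradient method for solving pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inertial subgradient extragradient method of Rehman, Kumam, Gibali and Kumam in a real Hilbert space, allowing different step sizes $\lambda,\mu$ in its two subproblems. The equilibrium problem is assumed solvable. The bifunction is Lipschitz-type with constants $c_1,c_2$, and is convex and subdifferentiable in its second variable. On the feasible set it is pseudomonotone, weakly upper semicontinuous in its first variable, and zero on the diagonal. For inertia $\vartheta\in(0,1)$ and relaxation $\beta>0$, we prove that the method converges weakly to a solution of every such problem if and only if
$$\lambda c<1\quad\text{and}\quad \beta(1-\vartheta+2\vartheta^2)\le B(1-\vartheta)^2 .$$
Here $c=c_1+c_2$ if $c_1\ge c_2$, $c=2\sqrt{c_1c_2}$ otherwise, and $B$ is an explicit function of $\lambda c_1$, $\lambda c_2$ and $\mu/\lambda$. Sufficiency extends to nonmonotone inertial sequences. Necessity is proved by finite-dimensional examples. Variational inequalities and fixed point problems are treated as applications.

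**Keywords:** Equilibrium problem; Pseudomonotone bifunction; Lipschitz-type condition; Inertia; Relaxation; Weak convergence

## 1 Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $C\subset\mathbb H$ is nonempty, closed and convex, and $f:\mathbb H\times\mathbb H\to\mathbb R$ satisfies $f(y,y)=0$ for $y\in C$. We consider the *equilibrium problem* [5]:
$$\text{find }\xi^*\in C\text{ with }f(\xi^*,y)\ge0\text{ for every }y\in C.\tag{EP}$$
Its solution set is written $S_{\mathrm{EP}(f,C)}$. We call $f$

1. *pseudomonotone* on $C$ if, for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$;
2. *Lipschitz-type* [11] on $\mathbb H$ with constants $c_1,c_2>0$ if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\qquad x,y,z\in\mathbb H.$$

Tran et al. [19] extended the extragradient method to (EP) under the condition
$$0<\lambda<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\},\tag{1}$$
which has become the standard restriction on a fixed step size. Rehman et al. [15] combined that method with the half-space step of Censor et al. [7], an inertial term and a relaxation step. Their Theorem 3.2 asserts weak convergence under (1), for nondecreasing inertia and a relaxation bound that involves two auxiliary constants. Self-adaptive variants appear in [14, 16], and a separate step size for the second subproblem is used for variational inequalities in [18]. In another direction, Dinh et al. [9] change the algorithm to obtain strong convergence without generalized monotonicity.

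The trade-off between inertia and relaxation has mainly been studied for operators. Following Alvarez and Attouch [1], the factor $(1-\vartheta)^2/(1-\vartheta+2\vartheta^2)$ was obtained by Attouch and Cabot [3]; see also [2, 12]. The result closest to ours is due to Boţ et al. [6]. For an $L$-Lipschitz operator and $\lambda L<1$, they prove convergence of a relaxed inertial forward-backward-forward method when
$$\beta<\frac2{1+\lambda L}\cdot\frac{(1-\vartheta)^2}{1-\vartheta+2\vartheta^2}.\tag{2}$$
This is a sufficient condition, and its proof uses a Lipschitz operator, which a Lipschitz-type bifunction need not provide. We know of no earlier necessary and sufficient condition on step sizes, inertia and relaxation for (EP).

In this paper we obtain such a condition under the hypotheses (A1)–(A4) of [15], recalled in Sect. 2, for solvable problems. We allow a second step size $\mu$, so that $\mu=\lambda$ gives the method of [15]. Put
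$$c:=\min_{0<\tau\le1}\Big(\frac{c_1}\tau+c_2\tau\Big)=\begin{cases}2\sqrt{c_1c_2},&c_1\le c_2,\\ c_1+c_2,&c_1\ge c_2.\end{cases}$$
Our results are as follows.

* We determine all $(\lambda,\mu,\vartheta,\beta)$ with $0<\vartheta<1$ for which weak convergence is guaranteed (Theorems 3.4 and 3.5). For $\vartheta=0$, only one boundary value of $\beta$ is left undecided.
* With suitable relaxation, the method of [15] tolerates exactly the step sizes
$$\lambda<\frac1{2\sqrt{c_1c_2}}\quad(c_1\le c_2),\qquad \lambda<\frac{3}{2\big(c_1+c_2+\sqrt{c_1^2-c_1c_2+c_2^2}\big)}\quad(c_1\ge c_2).\tag{3}$$
If $\mu$ may also be chosen, the exact range is $\lambda<1/c$. Both ranges exceed (1) whenever $c_1\ne c_2$.
* The proof of [15, Theorem 3.2] uses two unstated restrictions. We recover that theorem under these restrictions and show that it is false as stated (Remark 3.1).

The main work lies in the necessity proof. There we show that a nearly worst single step can be repeated forever by one continuous pseudomonotone bifunction.

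Section 2 lists the tools and assumptions. Section 3 contains the algorithm and the main theorems, and Sect. 4 gives applications. Section 5 constructs the examples that prove necessity.

## 2 Preliminaries

We write $N_D$ and $P_D$ for the normal cone of a closed convex set $D$ and the projection onto it. The subdifferential of $f(x,\cdot)$ at $y$ is $\partial_2f(x,y)$, and $t_+=\max\{t,0\}$.

**Lemma 2.1** ([4]) *For $x,y\in\mathbb H$ and $t\in\mathbb R$,*
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.$$

**Lemma 2.2** ([4]) *Let $D\subset\mathbb H$ be nonempty, closed and convex, let $g:\mathbb H\to\mathbb R$ be convex and subdifferentiable, and let $w\in\mathbb H$. Then $g+\frac12\|w-\cdot\|^2$ has a unique minimizer $z$ on $D$, characterized by $w-z\in\partial g(z)+N_D(z)$. In particular,*
$$g(y)-g(z)\ge\langle w-z,y-z\rangle,\qquad y\in D.$$

**Lemma 2.3** ([13]) *Let $\emptyset\ne D\subset\mathbb H$. If $\lim_n\|x_n-x\|$ exists for every $x\in D$ and all weak sequential cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly to a point of $D$.*

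The assumptions on $f$ are those of [15]:

* (A1) $f$ is pseudomonotone on $C$, and $f(y,y)=0$ for $y\in C$.
* (A2) $f$ is Lipschitz-type on $\mathbb H$ with constants $c_1,c_2>0$.
* (A3) If $x_n\in C$ and $x_n\rightharpoonup x$, then $\limsup_n f(x_n,y)\le f(x,y)$ for each $y\in C$.
* (A4) For each $x\in\mathbb H$, $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb H$.

## 3 Main result

**Algorithm 1**

**Initialization:** Take $x_{-1},x_0\in\mathbb H$, step sizes $\lambda,\mu>0$, and sequences $\{\vartheta_n\}$, $\{\beta_n\}$. For $n\ge0$, perform the following steps.

**Step 1:** Put $\varrho_n=x_n+\vartheta_n(x_n-x_{n-1})$ and
$$y_n=\arg\min_{y\in C}\Big\{\lambda f(\varrho_n,y)+\tfrac12\|\varrho_n-y\|^2\Big\}.$$

**Step 2:** Take $t_n\in\partial_2f(\varrho_n,y_n)$ with $\varrho_n-\lambda t_n-y_n\in N_C(y_n)$. Put $H_n=\{z:\langle\varrho_n-\lambda t_n-y_n,z-y_n\rangle\le0\}$ and
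$$z_n=\arg\min_{y\in H_n}\Big\{\mu f(y_n,y)+\tfrac12\|\varrho_n-y\|^2\Big\}.$$

**Step 3:** Put $x_{n+1}=(1-\beta_n)\varrho_n+\beta_nz_n$.

Such a $t_n$ exists by Lemma 2.2. This choice, implicit in [15], ensures $C\subset H_n$. We omit the stopping test $y_n=\varrho_n$.

We use the notation
$$a=\lambda c_1,\quad b=\lambda c_2,\quad m=\mu/\lambda,\quad \sigma=2\sqrt{ab},\quad\omega=\lambda c\ \ (\ge\sigma).$$
Suppose that $\omega<1$. Then $I=\{\tau\in(0,1]:a/\tau+b\tau\le1\}$ is a nonempty compact interval. Define
$$q_\tau(p)=\frac a\tau p^2+b\tau(1-p)^2+p(1-p),\qquad h(p)=1-m\min_{\tau\in I}q_\tau(p),$$
and
$$B:=2\min\{h(p):p\in\mathbb R,\ h(p)\le p\}.\tag{4}$$
To evaluate $B$, put $\tau_1=\max I$ and $(a_1,b_1)=(a/\tau_1,b\tau_1)$. Thus $(a_1,b_1)=(a,b)$ if $a+b\le1$. Otherwise $a_1=(1-\sqrt{1-\sigma^2})/2$ and $b_1=1-a_1$.

**Lemma 3.1** *Let $\omega<1$. Then $h$ is convex, the minimum in (4) is attained, and*
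$$B\ge B_0:=2-\frac{m(1-\sigma^2)}{2(1-\omega)}.$$
*More precisely:*

(i) *If $m(1-\sigma^2)\ge2-4\max\{a,\sqrt{ab}\}$, then $B=B_0$. This case occurs whenever $B_0\le0$.*

(ii) *If (i) does not apply and $m(1+\sigma)-1\ge\sqrt{a_1/b_1}$, then $B=2/(m(1+\sigma))>1$.*

(iii) *Otherwise $B=2/(1+r)>1$, where $r$ is the smallest positive root of $(1-mb_1)r^2+(1-m)r=ma_1$.*

*Proof* For $\tau\in I$ the function $q_\tau$ is concave, so $h$ is convex. Let $\tau_*=\min\{1,\sqrt{a/b}\}$ and $(a_*,b_*)=(a/\tau_*,b\tau_*)$. Then $a_*=\max\{a,\sqrt{ab}\}\ge b_*$ and $a_*+b_*=\omega$. The quadratic
$$q_{\tau_*}(p)=b_*+(1-2b_*)p-(1-\omega)p^2$$
has maximum $(1-\sigma^2)/(4(1-\omega))$, attained at $p_*=(1-2b_*)/(2(1-\omega))\ge\frac12$.

Moreover, $\tau_*$ minimizes $q_\tau(p_*)$ over $(0,1]$. Indeed, $p_*=\frac12$ if $a\le b$, and $ap_*^2\ge b(1-p_*)^2$ if $a>b$. Hence $\min h=h(p_*)=B_0/2$. The condition in (i) is exactly $h(p_*)\le p_*$, which proves (i).

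Now let $h(p_*)>p_*$. Then $p_*<1$, and $h(p)>p$ for all $p\le p_*$. Since $h(1)<1$, convexity shows that $h(p)=p$ has exactly one root $\bar p\in(0,1)$, and that $\bar p>p_*$. As $h$ is nondecreasing on $[p_*,\infty)$, we get $B=2\bar p>1$.

Write $\bar p=1/(1+r)$. Then $r<1$, and $r$ is the only positive root of
$$m(A(r)+r)=r+r^2,\qquad A(r):=\min_{\tau\in I}\Big(\frac a\tau+b\tau r^2\Big).$$
Put $r_1=\sqrt{a_1/b_1}$. For $0<s<1$ we have $A(s)=\sigma s$ if $s\ge r_1$, and $A(s)=a_1+b_1s^2$ if $s\le r_1$. Since $A(r)\ge\sigma r$, we have $r\ge m(1+\sigma)-1$, with equality if $r\ge r_1$. This gives (ii) and (iii). □

The usual estimate for one iteration applies (A2) only to the triple $(\varrho_n,y_n,z_n)$. We apply it along the whole segment $[y_n,z_n]$, and we also test the second subproblem at $y_n$.

**Lemma 3.2** *Assume (A1)–(A4) and $\lambda c<1$. For every $\xi^*\in S_{\mathrm{EP}(f,C)}$,*
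$$2\langle\varrho_n-z_n,\varrho_n-\xi^*\rangle\ge B\|\varrho_n-z_n\|^2.\tag{5}$$
*Moreover, $\|\varrho_n-y_n\|\le K_0\|\varrho_n-z_n\|$, where $K_0$ depends only on $a,b,m$.*

*Proof* Drop the index $n$ and put $u=\varrho-y$, $v=\varrho-z$ and $e=z-y=u-v$. Let $\tau\in(0,1]$. Using in turn $z\in H_n$, the subgradient inequality, (A2), and the convexity of $f(y,\cdot)$, we obtain
$$\begin{aligned}\tau\langle u,e\rangle\le\lambda\langle t,\tau e\rangle&\le\lambda f(\varrho,y+\tau e)-\lambda f(\varrho,y)\\&\le\lambda f(y,y+\tau e)+a\|u\|^2+b\tau^2\|e\|^2\\&\le\tau\lambda f(y,z)+a\|u\|^2+b\tau^2\|e\|^2.\end{aligned}$$
Thus
$$-\lambda f(y,z)\le\frac a\tau\|u\|^2+b\tau\|e\|^2-\langle u,e\rangle.\tag{6}$$
Lemma 2.2 gives
$$\mu f(y,\xi)\ge\mu f(y,z)+\langle v,\xi-z\rangle,\qquad\xi\in C.\tag{7}$$
Take $\xi=y$, and then $\xi=\xi^*$, for which $f(y,\xi^*)\le0$ by (A1). This yields
$$\|v\|^2+\mu f(y,z)\le\langle u,v\rangle,\qquad \|v\|^2+\mu f(y,z)\le\langle v,\varrho-\xi^*\rangle.\tag{8}$$

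If $v=0$, then (5) is trivial. Otherwise write $u=pv+u^\perp$ with $u^\perp\perp v$. The right side of (6) equals
$$q_\tau(p)\|v\|^2-\Big(1-\frac a\tau-b\tau\Big)\|u^\perp\|^2.$$
Minimizing over $\tau\in I$ gives $\|v\|^2+\mu f(y,z)\ge h(p)\|v\|^2$. The first inequality in (8) shows that $h(p)\le p$, so $h(p)\ge B/2$. The second then gives (5).

Finally, (6) with $\tau=\tau_*$ and the first inequality in (8) imply
$$m(1-\omega)\|u\|^2\le\big(1+m(1-2b_*)\big)\langle u,v\rangle+(mb_*-1)\|v\|^2.$$
Since $\omega<1$, this gives $\|u\|\le K_0\|v\|$. □

The next lemma handles the inertial term. The weights $T_n$ are those of Attouch and Cabot [3], and a second-difference term of the kind kept below also appears in [12]. We give a full proof because we need the case $\nu=\nu_0$.

**Lemma 3.3** *Let $0\le\vartheta_n\le\vartheta<1$, and let $\nu>0$ satisfy $\nu\ge\nu_0:=\vartheta(1+\vartheta)/(1-\vartheta)^2$. Suppose that $\varrho_n=x_n+\vartheta_n(x_n-x_{n-1})$ and*
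$$\|x_{n+1}-\xi^*\|^2\le\|\varrho_n-\xi^*\|^2-\nu\|x_{n+1}-\varrho_n\|^2,\qquad n\ge0.\tag{9}$$
*Then $\|x_n-x_{n-1}\|\to0$ and $\lim_n\|x_n-\xi^*\|$ exists. If $\nu>\nu_0$, then $\sum_n\|x_{n+1}-\varrho_n\|^2<\infty$.*

*Proof* Put $d_n=x_n-x_{n-1}$, $w_n=x_{n+1}-\varrho_n$ and $\Gamma_n=\|x_n-\xi^*\|^2$. By (9) and Lemma 2.1,
$$\Gamma_{n+1}-\Gamma_n-\vartheta_n(\Gamma_n-\Gamma_{n-1})\le\vartheta_n(1+\vartheta)\|d_n\|^2-\nu\|w_n\|^2.\tag{10}$$
Let $T_n=1+\sum_{j\ge n}\vartheta_n\cdots\vartheta_j$. Then $T_n=1+\vartheta_nT_{n+1}$ and $1\le T_n\le1/(1-\vartheta)$. With $\chi=(1+\vartheta)/(1-\vartheta)$, $D_n=(T_n-1)\|d_n\|^2$ and $s_n=x_n+(T_n-1)d_n$, define
$$\Psi_n=\Gamma_n+(T_n-1)(\Gamma_n-\Gamma_{n-1})+\chi D_n=\|s_n-\xi^*\|^2+(\chi-T_n)D_n\ge0.$$
Multiplying (10) by $T_{n+1}$, we find
$$\Psi_{n+1}-\Psi_n\le-(\nu-\nu_0)T_{n+1}\|w_n\|^2-\chi R_n,\tag{11}$$
where $R_n=\vartheta D_n+\frac\vartheta{1-\vartheta}T_{n+1}\|w_n\|^2-D_{n+1}$.

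If $\vartheta=0$, then $R_n=0$. If $\vartheta>0$, put $\alpha_n=\vartheta_n/\vartheta\in[0,1]$ and apply Lemma 2.1 to $w_n=(1-\vartheta)d_{n+1}+\vartheta(d_{n+1}-\alpha_nd_n)$. We obtain
$$\begin{aligned}R_n&=\vartheta^2T_{n+1}\alpha_n(1-\alpha_n)\|d_n\|^2+\big(1-(1-\vartheta)T_{n+1}\big)\|d_{n+1}\|^2+\frac{\vartheta^2T_{n+1}}{1-\vartheta}\|d_{n+1}-\alpha_nd_n\|^2\\&\ge\vartheta(1-\alpha_{n+1})\|d_{n+1}\|^2+\vartheta^2\|d_{n+1}-\alpha_nd_n\|^2,\end{aligned}$$
because $(1-\vartheta)T_{n+1}\le1-\vartheta+\vartheta_{n+1}$.

In both cases $\{\Psi_n\}$ is nonincreasing and convergent, $R_n\to0$, and (11) gives the summability claim. The sequence $\{s_n\}$ is bounded. So is $\{x_n\}$, since $x_n$ is a convex combination of $s_n$ and $x_{n-1}$.

If $\vartheta=0$, then $\nu>\nu_0$ and $d_{n+1}=w_n\to0$. If $\vartheta>0$, then $R_n\to0$ gives $(1-\alpha_n)d_n\to0$ and $d_{n+1}-\alpha_nd_n\to0$, so $d_{n+1}-d_n\to0$. For each fixed $j$ it follows that $jd_n-(x_{n+j}-x_n)\to0$. Hence $\limsup_n\|d_n\|\le2\sup_n\|x_n\|/j$, and again $d_n\to0$. Therefore $\Psi_n-\Gamma_n\to0$, and $\{\Gamma_n\}$ converges. □

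**Theorem 3.4** *Assume (A1)–(A4) and $S_{\mathrm{EP}(f,C)}\ne\emptyset$. Let $0<\lambda<1/c$, $\mu>0$, $0\le\vartheta_n\le\vartheta<1$, $\inf_n\beta_n>0$ and $\beta_n\le\beta$. Suppose that*
$$\beta(1-\vartheta+2\vartheta^2)\le B(1-\vartheta)^2,\tag{12}$$
*with strict inequality if $\vartheta=0$. Then the sequences $\{x_n\}$, $\{\varrho_n\}$, $\{y_n\}$ and $\{z_n\}$ of Algorithm 1 converge weakly to the same point of $S_{\mathrm{EP}(f,C)}$. If (12) is strict, then also $\min_{j\le n}\|\varrho_j-y_j\|=o(n^{-1/2})$.*

*Proof* Let $\xi^*\in S_{\mathrm{EP}(f,C)}$. By (5),
$$\|x_{n+1}-\xi^*\|^2\le\|\varrho_n-\xi^*\|^2-\beta_n(B-\beta_n)\|\varrho_n-z_n\|^2.$$
Since $x_{n+1}-\varrho_n=\beta_n(z_n-\varrho_n)$, inequality (9) holds with $\nu=B/\beta-1$. Condition (12) says that $\nu\ge\nu_0$, and our hypotheses give $\nu>0$.

By Lemma 3.3, $\lim_n\|x_n-\xi^*\|$ exists and $x_n-x_{n-1}\to0$. Hence $\varrho_n-x_n\to0$ and $z_n-\varrho_n\to0$. Lemma 3.2 then gives $y_n-\varrho_n\to0$.

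From (6) with $\tau=1$ we get $\liminf_nf(y_n,z_n)\ge0$. By (7), $\liminf_nf(y_n,\xi)\ge0$ for each $\xi\in C$. If $x_{n_j}\rightharpoonup\bar x$, then $y_{n_j}\rightharpoonup\bar x\in C$, and (A3) shows that $\bar x$ solves (EP). Lemma 2.3 now yields weak convergence.

If (12) is strict, Lemmas 3.2 and 3.3 give $\sum_n\|\varrho_n-y_n\|^2<\infty$, which implies the rate. □

The converse is proved in Sect. 5.

**Theorem 3.5** *Let $c_1,c_2,\lambda,\mu,\beta>0$ and $0\le\vartheta<1$. Suppose that either $\lambda\ge1/c$, or $\lambda<1/c$ and*
$$\beta(1-\vartheta+2\vartheta^2)>B(1-\vartheta)^2.$$
*Then there are a finite-dimensional space $\mathbb H$, a set $C$, a continuous bifunction satisfying (A1)–(A4) with $S_{\mathrm{EP}(f,C)}\neq\emptyset$, and starting points with the following property. For $\vartheta_n\equiv\vartheta$ and $\beta_n\equiv\beta$, Algorithm 1 generates a unique sequence $\{x_n\}$, and this sequence does not converge to a solution.*

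**Corollary 3.6** *For the method of [15], that is, for $\mu=\lambda<1/c$, the constant in Theorems 3.4 and 3.5 is*
$$B=\begin{cases}\dfrac2{1+2\sqrt{ab}},&b\ge\frac12,\\[3mm]\dfrac2{1+\sqrt{a/(1-b)}},&b<\frac12,\ 4a(1-b)<1,\\[3mm]\dfrac{4(1-a)(1-b)-1}{2(1-a-b)},&b<\frac12,\ 4a(1-b)\ge1.\end{cases}$$

*Proof* Take $m=1$ in Lemma 3.1. Case (i) is impossible if $a\le b$, and reads $4a(1-b)\ge1$ if $a>b$. Also $\sqrt{a_1/b_1}=\sigma/(2b_1)$, so the inequality in (ii) means $b_1\ge\frac12$.

If $b\ge\frac12$, then $a<b$ and $b_1\ge\frac12$, so (ii) applies. If $b<\frac12$, then $a+b<1$ and $(a_1,b_1)=(a,b)$. In this case (i) applies when $4a(1-b)\ge1$, and (iii) applies otherwise. □

**Corollary 3.7** *Consider all solvable problems satisfying (A1)–(A4) with given $c_1,c_2$, and fix $\vartheta_n\equiv\vartheta\in[0,1)$. Some constant relaxation $\beta>0$ guarantees weak convergence to a solution on this class if and only if*
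$$\lambda c<1\quad\text{and}\quad\mu(1-4\lambda^2c_1c_2)<4\lambda(1-\lambda c).\tag{13}$$
*For $\mu=\lambda$, this is (3). If $\lambda c<1$ and $\vartheta<\frac13$, one may take $\beta_n\equiv1$ whenever*
$$\mu<\frac{2\lambda(1-\lambda c)}{1-4\lambda^2c_1c_2}\cdot\frac{1-3\vartheta}{(1-\vartheta)^2}.$$

*Proof* By the two theorems, a suitable $\beta$ exists exactly when $\omega<1$ and $B>0$. By Lemma 3.1, $B>0$ is equivalent to $B_0>0$. This gives (13).

Let $\mu=\lambda$. If $c_1\le c_2$, then (13) reduces to $\sigma<1$. If $c_1>c_2$, it reads $a+b<1$ and $4(1-a)(1-b)>1$. This means that $\lambda$ lies below the smaller root of $4c_1c_2\lambda^2-4(c_1+c_2)\lambda+3$, which is the bound in (3).

The last condition in the statement is $1-\vartheta+2\vartheta^2<B_0(1-\vartheta)^2$. □

*Remark 3.1* The relaxation bound in [15] is equivalent to
$$\big(6\vartheta(1+\vartheta)+6\sigma_0+\vartheta\delta_0\big)(\delta_0\beta_n+\vartheta)\le\delta_0$$
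with auxiliary constants $\delta_0,\sigma_0>0$. By the Cauchy–Schwarz inequality, it implies $\sqrt{6\beta_n\vartheta(1+\vartheta)}+\vartheta\le1$, that is, $\beta_n\nu_0\le\frac16$.

The proof in [15] also uses $\beta_n\le1$ in its inequality (15), and $\lambda\max\{c_1,c_2\}\le\frac13$ in its inequality (20). Under these restrictions we may enlarge $c_1,c_2$ so that $a=b=\frac13$. Then
$$\beta_n(1+\nu_0)\le\tfrac76<4-2\sqrt2=B,$$
so Theorem 3.4 applies.

Without these restrictions, the statement in [15] fails. Its hypotheses allow $a=b=0.45$, $\vartheta_n\equiv0.1$ and $\beta_n\equiv1$, with $\delta_0=0.9$ and $\sigma_0=0.01$. For these values, Example 5.2 with $\rho=0.8$ has unbounded iterates.

## 4 Applications

### 4.1 Variational inequalities

Let $G:\mathbb H\to\mathbb H$ be $L$-Lipschitz and let $f(x,y)=\langle G(x),y-x\rangle$. Then (EP) is the variational inequality for $G$, with solution set $\mathrm{VI}(G,C)$. In Algorithm 1 we have $t_n=G(\varrho_n)$ and
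$$y_n=P_C(\varrho_n-\lambda G(\varrho_n)),\qquad z_n=P_{H_n}(\varrho_n-\mu G(y_n)).$$

**Corollary 4.1** *Let $\mathrm{VI}(G,C)\ne\emptyset$. Assume that $G$ is monotone on $C$, or that $f$ satisfies (A1) and (A3). Let $0<\lambda<1/L$ and $\mu>0$. Choose $\{\vartheta_n\}$ and $\{\beta_n\}$ as in Theorem 3.4, with $B$ replaced by $2-\mu(1+\lambda L)/(2\lambda)$, or by $2/(1+\lambda L)$ if $\mu=\lambda$. Then $\{x_n\}$ converges weakly to a point of $\mathrm{VI}(G,C)$.*

*Proof* Condition (A2) holds with $c_1=\lambda L^2/2$ and $c_2=1/(2\lambda)$. Then $b=\frac12$ and $\omega=\sigma=\lambda L$, so Lemma 3.1 and Corollary 3.6 give the stated constants.

Condition (A3) was used only to identify a weak cluster point $\bar x$. If $G$ is monotone, then $\liminf_n\langle G(y_n),\xi-y_n\rangle\ge0$ implies $\langle G(\xi),\xi-\bar x\rangle\ge0$ for all $\xi\in C$. Replace $\xi$ by $\bar x+t(\xi-\bar x)$, divide by $t$, and let $t\downarrow0$. This gives $\bar x\in\mathrm{VI}(G,C)$. □

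For $\mu=\lambda$ this is the region (2), together with its boundary when $\vartheta>0$. We do not claim necessity within this smaller class of problems.

### 4.2 Fixed points

Let $T:\mathbb H\to\mathbb H$ be a $\kappa$-strict pseudocontraction, $0\le\kappa<1$. Equivalently, $G=\mathrm{Id}-T$ satisfies
$$\langle G(x)-G(y),x-y\rangle\ge\tfrac{1-\kappa}2\|G(x)-G(y)\|^2,\qquad x,y\in\mathbb H.$$

**Corollary 4.2** *Suppose that $\mathrm{Fix}(T)\cap C\neq\emptyset$. Take $G=\mathrm{Id}-T$ and the parameters of Corollary 4.1 with $L=2/(1-\kappa)$. Then $\{x_n\}$ converges weakly to a point of $\mathrm{Fix}(T)\cap C$.*

*Proof* The operator $G$ is monotone and $L$-Lipschitz, and $\mathrm{Fix}(T)\cap C\subset\mathrm{VI}(G,C)$. Conversely, let $x\in\mathrm{VI}(G,C)$ and $\xi\in\mathrm{Fix}(T)\cap C$. Then $0\ge\langle G(x),x-\xi\rangle\ge\frac{1-\kappa}2\|G(x)\|^2$, so $Tx=x$. Now apply Corollary 4.1. □

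## 5 Examples

This section proves Theorem 3.5. After replacing $f$ by $\lambda f$, we may assume that the step sizes are $1$ and $m$ and that the Lipschitz-type constants are $a$ and $b$. The parameters $\vartheta,\beta$ are constant, and we put
$$k=\frac{\beta(1-\vartheta+2\vartheta^2)}{2(1-\vartheta)^2}>0.$$
Thus (12) reads $k\le B/2$. Complex spaces are regarded as real Hilbert spaces.

Plane rotations were used to test inertial conditions in [8]. The idea of prescribing a cycle and fitting the problem to it is known from the analysis of the heavy-ball method [10].

**Example 5.1** *Let $\sigma\ge1$. Then the method can stall at a non-solution.*

Take $\mathbb H=C=\mathbb R$ and $f(x,y)=x(y-x)$. Conditions (A1)–(A4) hold, since $st\le as^2+bt^2$. The only solution is $0$. Here $y_n=0$ and $z_n=\varrho_n$, so $x_{-1}=x_0=1$ gives $x_n\equiv1$.

**Example 5.2** *Let $0\le\rho<\sigma$ and $m(1+\rho)k>1$. Assume that $\rho=0$ or $m(1+\rho)<2$. Then the iterates can be unbounded, with $\mathbb H=C=\mathbb C$.*

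For small $\varepsilon>0$, put
$$g(x,z)=\big(\langle ix,z\rangle-\varepsilon|x|^2\big)_+,\qquad f(x,z)=-\varepsilon(1+\rho)\langle ix,z\rangle+\varepsilon\rho\,g(x,z).$$
The sign of $f(x,z)$ is that of $-\langle ix,z\rangle$. Hence (A1) holds and $0$ is a solution. Conditions (A3) and (A4) are clear.

To check (A2), let $s=|x-y|$, $t=|y-z|$, $R=|x|$ and $\Delta=g(x,z)-g(x,y)-g(y,z)$.

* If $s\ge\varepsilon R$, then $\varepsilon\Delta\le\varepsilon(g(x,z)-g(x,y))\le\varepsilon Rt\le st$.
* If $s,t\le\varepsilon R$, then $\varepsilon\Delta\le\varepsilon g(x,z)\le(\varepsilon R(s+t)-\varepsilon^2R^2)_+\le st$.
* If $s<\varepsilon R<t$, then $\varepsilon\Delta\le\varepsilon(g(x,z)-g(y,z))\le\varepsilon\big(Rs+st+\varepsilon(2Rs+s^2)\big)\le(1+4\varepsilon)st$.

For small $\varepsilon$ we therefore have
$$f(x,z)-f(x,y)-f(y,z)\le\big(\varepsilon(1+\rho)+\rho(1+4\varepsilon)\big)st\le\sigma st\le as^2+bt^2.$$

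Lemma 2.2 gives $y_n=(1+i\varepsilon)\varrho_n$, $H_n=\mathbb H$ and $z_n=\varrho_n+i\varepsilon m(1+\rho)y_n$. When $\rho>0$, the last formula uses $\langle iy_n,z_n\rangle\le\varepsilon|y_n|^2$, which holds once $m(1+\rho)-1\le1/(1+\varepsilon^2)$. Thus, with $\gamma=\beta m(1+\rho)$,
$$x_{n+1}=\big(1+\gamma(i\varepsilon-\varepsilon^2)\big)\big((1+\vartheta)x_n-\vartheta x_{n-1}\big).$$
The sequence $x_n=\exp(n\zeta)$ solves this recursion if
$$\log\big(1+\gamma(i\varepsilon-\varepsilon^2)\big)=\zeta-\log\big(1+\vartheta-\vartheta \exp(-\zeta)\big)=(1-\vartheta)\zeta+\tfrac12\vartheta(1+\vartheta)\zeta^2+O(\zeta^3).$$
The inverse function theorem gives a root $\zeta=i\gamma\varepsilon/(1-\vartheta)+O(\varepsilon^2)$. Taking real parts, we get
$$(1-\vartheta)\operatorname{Re}\zeta=\gamma\big(m(1+\rho)k-1\big)\varepsilon^2+O(\varepsilon^3)>0.$$
Hence $|x_n|\to\infty$.

**Example 5.3** *Let $\sigma<1$, $p\ge k$ and $d\ge0$. In $\mathbb R^2$, put $u=(-p,d)$, $e=(1-p,d)$ and*
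$$Q=\min_{0<\tau\le1}\Big(\frac a\tau\|u\|^2+b\tau\|e\|^2\Big)-\langle u,e\rangle=\min_{0<\tau\le1}\Big[q_\tau(p)+d^2\Big(\frac a\tau+b\tau-1\Big)\Big].\tag{14}$$
*Suppose that $1-mQ<k$. Then the method has a nonconstant periodic orbit for some solvable finite-dimensional problem with a continuous bifunction satisfying (A1)–(A4).*

*Step 1: constants.* By continuity, we may assume that $d>0$ and that $1-mQ<k$ still holds when $a,b$ are replaced in (14) by some $a_0\in(0,a)$ and $b_0\in(0,b)$. From now on $Q$ denotes this new value. The minimum is attained at $\tau=\min\{1,\sqrt{a_0/b_0}\,\|u\|/\|e\|\}$. Put
$$\alpha=(-\alpha_1,\alpha_2)=u-2b_0\tau e,\qquad\gamma_0=a_0\|u\|^2-b_0\tau^2\|e\|^2\ge0.$$
Considering $\tau=1$ and $\tau<1$ separately, we see that
$$\langle\alpha,e\rangle-\gamma_0=-Q.\tag{15}$$
Moreover, $\alpha_1=p+2b_0\tau(1-p)>0$. This is clear for $p\le1$. For $p>1$ it follows from $2b_0\tau\|e\|<\|u\|$ and $(p-1)/\|e\|\le p/\|u\|$. Hence
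$$\varphi(s)=\max\{-s/m,\ -\alpha_1s,\ -(1+2a_0)ps\}$$
is sublinear and Lipschitz, and has the sign of $-s$.

Finally, put $\zeta=(k-1+mQ)/2>0$ and $\gamma=p-k+\zeta>0$. Fix a positive integer $N$ with $(p-k)/N<\zeta$.

*Step 2: the feasible set.* On $\mathbb C^N$ let $S=\operatorname{diag}(i,2i,\dots,Ni)$, and define
$$X(t)=\Big(\frac{\sqrt{\pi_j}}j\exp(ijt)\Big)_{j=1}^N,\qquad \pi_j=\frac{2(N+1-j)}{N(N+1)}.$$
Then $\|SX(t)\|=1$. The function $1+N\sum_j\pi_j\cos jt$ is the Fejér kernel, which is nonnegative [17]. Therefore
$$\langle SX(s),SX(t)\rangle=\sum_j\pi_j\cos j(s-t)\ge-1/N.$$
Let $K$ be the convex hull of the curve $X$. It is compact and contains the mean value $0$ of $X$. By convexity and bilinearity,
$$\|Sx\|\le1,\qquad\langle Sx,Sx'\rangle\ge-1/N,\qquad x,x'\in K.\tag{16}$$
Since $S$ is skew, for all $x,x',\xi\in\mathbb C^N$ we have
$$\langle Sx,\xi\rangle=\langle Sx,x'\rangle+\langle Sx',\xi\rangle+\langle S(x-x'),\xi-x'\rangle.\tag{17}$$
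Take $\mathbb H=\mathbb C^N\times\mathbb R$ and $C=K\times\{0\}$. We identify $x\in K$ with $(x,0)\in C$.

*Step 3: the prescribed orbit.* Let $M$ be a large integer, $\delta=2\pi/M$ and $\varepsilon=(1-\vartheta)\delta/\beta$. All symbols $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$ and are uniform in $n$ and in the points involved. Put
$$Y_n=X\big((n+\vartheta)\delta+p\varepsilon\big),\qquad W_n=(1+\vartheta)X(n\delta)-\vartheta X((n-1)\delta),$$
$$V=\beta^{-1}\exp\big(-(\vartheta\delta+p\varepsilon)S\big)\big[(1+\vartheta)\mathrm{Id}-\vartheta\exp(-\delta S)-\exp(\delta S)\big].$$
Then $W_n-\beta VY_n=X((n+1)\delta)$. Taylor expansion, together with $\delta(1-\vartheta+2\vartheta^2)/(2(1-\vartheta))=k\varepsilon$, gives
$$W_n-Y_n=-p\varepsilon SY_n+O(\varepsilon^2),\qquad V=-\varepsilon S+(p-k)\varepsilon^2S^2+O(\varepsilon^3).\tag{18}$$
We will construct $f$ so that Algorithm 1 produces the $M$-periodic sequences
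$$x_n=(X(n\delta),d\varepsilon),\quad\varrho_n=(W_n,d\varepsilon),\quad y_n=(Y_n,0),\quad z_n=\varrho_n-(VY_n,0).\tag{19}$$
They already satisfy the inertial and relaxation equations.

*Step 4: convex building blocks.* For $x\in K$ and $z=(\xi,\eta)\in\mathbb H$, define
$$\begin{aligned}\Phi_x(z)&=\varepsilon\varphi(\langle Sx,\xi\rangle)-\sqrt\varepsilon\,\eta,\\ A_x(z)&=\big(\langle Vx,\xi-x\rangle-\gamma\varepsilon^2\big)/m,\\ R_x(z)&=-\varepsilon\alpha_1\langle Sx,\xi\rangle+\varepsilon\alpha_2\eta-\gamma_0\varepsilon^2,\end{aligned}$$
and
$$g_x=\max\{\Phi_x,A_x,R_x\},\qquad G_n(z)=\max\big\{\Phi_{Y_n}(z)-\varepsilon^3,\ \langle\varrho_n-y_n,z-y_n\rangle\big\}.$$
Let $x,x'\in K$. Clearly $R_x(x')\le\Phi_x(x')$. By (16) and (18),
$$\begin{aligned}mA_x(x')&=-\varepsilon\langle Sx,x'\rangle+(p-k)\varepsilon^2\big(\|Sx\|^2-\langle Sx,Sx'\rangle\big)-\gamma\varepsilon^2+O(\varepsilon^3)\\&\le-\varepsilon\langle Sx,x'\rangle+\Big(\frac{p-k}N-\zeta\Big)\varepsilon^2+O(\varepsilon^3).\end{aligned}$$
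By the choice of $N$, for large $M$ we obtain
$$g_x(x')=\varepsilon\varphi(\langle Sx,x'\rangle),\qquad x,x'\in K.\tag{20}$$

*Step 5: a Lipschitz-type inequality for $g_x$.* Let $x,x'\in K$, $z=(\xi,\eta)\in\mathbb H$, $D_1=\|x-x'\|$ and $D_2=\|z-x'\|$. We claim that
$$g_x(z)-g_x(x')-g_{x'}(z)\le o(1)(D_1^2+D_2^2).\tag{21}$$
By (17), (20) and the sublinearity of $\varphi$, both $\Phi_x(z)$ and $R_x(z)$ are at most $g_x(x')+g_{x'}(z)+O(\varepsilon)D_1D_2$. For the remaining piece,
$$\begin{aligned}A_x(z)&=A_{x'}(z)+\tfrac1m\langle Vx,x'-x\rangle+\tfrac1m\langle V(x-x'),\xi-x'\rangle\\&\le A_{x'}(z)+g_x(x')+O(\varepsilon^2)D_1+O(\varepsilon)D_1D_2.\end{aligned}$$
Since $2\varepsilon^2D_1\le\sqrt\varepsilon D_1^2+\varepsilon^{7/2}$, it remains to absorb a term $O(\varepsilon^{7/2})$.

If $D_2\ge\varepsilon^{5/3}$, this term is $O(\varepsilon^{1/6})D_2^2$. If $D_2<\varepsilon^{5/3}$, it is absorbed when $A_{x'}(z)$ is replaced by $g_{x'}(z)$, because
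$$g_{x'}(z)-A_{x'}(z)\ge\Phi_{x'}(z)-A_{x'}(z)\ge\frac{\gamma\varepsilon^2}m-O(\sqrt\varepsilon)D_2\ge\frac{\gamma\varepsilon^2}{2m}.$$
This proves (21).

*Step 6: a Lipschitz-type inequality for $G_n$.* Let $\|w-\varrho_n\|\le\varepsilon^2$, $x'\in K$ and $z=(\xi,\eta)\in\mathbb H$. Now put $D_1=\|w-x'\|$ and $D_2=\|z-x'\|$. We claim that
$$G_n(z)-G_n(x')-g_{x'}(z)\le(a_0+o(1))D_1^2+(b_0+o(1))D_2^2.\tag{22}$$
Here $D_1\ge d\varepsilon/2$, so $\varepsilon=O(D_1)$ and $\|Y_n-x'\|=O(D_1)$. Put $s=\langle SY_n,x'\rangle$ and $\psi=(\langle Sx',\xi\rangle,\eta)\in\mathbb R^2$. Then $G_n(x')\ge\varepsilon\varphi(s)-\varepsilon^3$. By (17), the first piece of $G_n$ satisfies
$$\Phi_{Y_n}(z)-\varepsilon^3\le G_n(x')+\Phi_{x'}(z)+O(\varepsilon)D_1D_2.$$
By (17) and (18), the second piece satisfies
$$\langle\varrho_n-y_n,z-y_n\rangle-G_n(x')\le-p\varepsilon s-\varepsilon\varphi(s)+\varepsilon\langle u,\psi\rangle+o(1)(D_1^2+D_2^2).\tag{23}$$
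The definitions of $\varphi$, $\alpha$ and $\gamma_0$ give
$$-p\varepsilon s-\varepsilon\varphi(s)\le2a_0p\varepsilon s\le a_0\|(s,0)-\varepsilon u\|^2-a_0\varepsilon^2\|u\|^2$$
and
$$\varepsilon\langle u,\psi\rangle=R_{x'}(z)+\gamma_0\varepsilon^2+2b_0\tau\varepsilon\langle e,\psi\rangle\le g_{x'}(z)+a_0\varepsilon^2\|u\|^2+b_0\|\psi\|^2.$$

Since $\langle Sx',\xi\rangle=\langle Sx',\xi-x'\rangle$, (16) yields $\|\psi\|\le D_2$. The linear map $(\xi,\eta)\mapsto(\langle SY_n,\xi\rangle,\eta)$ is nonexpansive. It sends $x'$ to $(s,0)$ and $w$ to $\varepsilon u+O(\varepsilon^2)$. Hence $\|(s,0)-\varepsilon u\|\le(1+o(1))D_1$. Substituting these bounds into (23) proves (22).

*Step 7: the subproblems.* We have $\Phi_{Y_n}(y_n)=0$. Thus $G_n$ is affine near $y_n$, with
$$\nabla G_n(y_n)=\varrho_n-y_n.\tag{24}$$
Next, $z_n=(Y_n+(1-p)\varepsilon SY_n+O(\varepsilon^2),d\varepsilon)$. Using (15) and (18), we find
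$$\Phi_{Y_n}(z_n)=-d\varepsilon^{3/2}+O(\varepsilon^2),\qquad R_{Y_n}(z_n)=-Q\varepsilon^2+O(\varepsilon^3),$$
$$A_{Y_n}(z_n)=\frac{p-1-\gamma}m\varepsilon^2+O(\varepsilon^3)=\Big(-Q+\frac\zeta m\Big)\varepsilon^2+O(\varepsilon^3).$$
For large $M$, only the piece $A_{Y_n}$ is active at $z_n$. Therefore
$$m\nabla g_{Y_n}(z_n)=(VY_n,0)=\varrho_n-z_n.\tag{25}$$

*Step 8: the bifunction.* Fix $M$ so large that all the preceding conclusions hold and the right sides of (21) and (22) are at most $aD_1^2+bD_2^2$.

The points $\varrho_0,\dots,\varrho_{M-1}$ have distinct first coordinates. Choose continuous functions $\theta_n:\mathbb H\to[0,1]$ with $\theta_n(\varrho_n)=1$, supported in pairwise disjoint balls about these points. We take the radii at most $\varepsilon^2$, so that the balls miss $C$. Define
$$F(w,z)=\Big(1-\sum_{n=0}^{M-1}\theta_n(w)\Big)g_{P_Cw}(z)+\sum_{n=0}^{M-1}\theta_n(w)G_n(z).$$
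This function is continuous. It is convex and $\ell$-Lipschitz in $z$, for some $\ell$ independent of $w$. Put
$$\Delta(w,w',z)=F(w,z)-F(w,w')-F(w',z)-a\|w-w'\|^2-b\|z-w'\|^2.$$
If $w'\in C$, then $\Delta\le0$, by (21), (22) and $\|P_Cw-w'\|\le\|w-w'\|$. For arbitrary $w'$,
$$\Delta(w,w',z)\le\Delta(w',w',w')+2\ell\|z-w'\|-a\|w-w'\|^2-b\|z-w'\|^2.$$
Hence, in $E(w'):=\sup_{w,z}\Delta(w,w',z)$, the differences $w-w'$ and $z-w'$ can be restricted to a fixed compact ball. It follows that $E$ is finite and continuous. It vanishes on $C$, since there $\Delta\le0$ and $\Delta(w',w',w')=0$. Set
$$f(w,z)=F(w,z)+E(w).$$

The definition of $E$ gives (A2) on all of $\mathbb H$. Continuity and convexity give (A3) and (A4). On $C\times C$ we have $f(x,x')=\varepsilon\varphi(\langle Sx,x'\rangle)$ by (20). Since $S$ is skew and $\varphi(s)$ has the sign of $-s$, (A1) holds and $0$ is a solution.

Finally, $f(\varrho_n,\cdot)$ differs from $G_n$ by a constant, and $f(y_n,\cdot)=g_{Y_n}$. By (24) and Lemma 2.2, the first subproblem returns $y_n$, the subgradient $t_n=\varrho_n-y_n$ is unique, and $H_n=\mathbb H$. By (25), the second subproblem returns $z_n$. Thus Algorithm 1 generates the nonconstant periodic orbit (19).

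*Proof of Theorem 3.5* If $\sigma\ge1$, use Example 5.1. Assume from now on that $\sigma<1$.

Suppose that $\omega\ge1$. Then $a>b$, $a+b\ge1$ and $b<\frac12$. For $d=0$ and $p\ge1$, the minimum in (14) is attained at $\tau=1$, so
$$Q=(a+b-1)p^2+(1-2b)p+b\to\infty\qquad(p\to\infty).$$
Example 5.3 applies for large $p$.

Suppose that $\omega<1$ and $k>B/2$. If $k>1/m$, use Example 5.2 with $\rho=0$. If $k\le1/m$, we claim that some $p$ satisfies
$$h(p)<k\le p.$$
Let $p_0$ attain the minimum in (4). If $p_0\ge k$, take $p=p_0$. Otherwise $p_0<k\le1/m$. The convex function $h(p)-p$ is nonpositive at $p_0$. It is negative at $1/m$, because $h(p)<1-mp(1-p)$ for all $p$. Hence it is negative at $k$, and we take $p=k$.

For this $p$, consider the convex problem of minimizing $q_\tau(p)$ over $\tau\in(0,1]$ subject to $a/\tau+b\tau\le1$. It has a strictly feasible point because $\omega<1$, so it has a Lagrange multiplier $d^2\ge0$. With this $d$, formula (14) gives $Q=\min_{\tau\in I}q_\tau(p)$. Thus $1-mQ=h(p)<k$, and Example 5.3 applies. □

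*Remark 5.1* Two questions are not settled here. The first is the boundary case $\vartheta=0$, $\beta=B$.

The second concerns the smaller class of bifunctions with $f(x,x)=0$ on all of $\mathbb H$. As in [15], condition (A1) requires this only on $C$, and Example 5.3 uses that freedom. In case (ii) of Lemma 3.1, Example 5.2 with $\rho$ close to $\sigma$ shows that $B$ is optimal for the smaller class too. This includes $\mu=\lambda$ with $1/(2c_2)\le\lambda<1/c$. In cases (i) and (iii), we do not know the optimal constant for that class.
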